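\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\def\bbeta{\boldsymbol\beta}
\def\bomega{\boldsymbol\omega}
\def\bxi{\boldsymbol\xi}
\def\bzeta{\boldsymbol\zeta}
\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\bz{\mathbf z}
\def\bu{\mathbf u}
\def\bq{\mathbf q}
\def\uno{\mathbf 1}
\def\cF{\mathcal F}
\def\cC{\mathcal C}
\def\cN{\mathcal N}
\def\RR{\mathbb R}
\def\MSE{\mathrm{MSE}}
\def\var{\mathrm{var}}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{rema}{Remark}

\title{\bf Small area prediction that harms no area under a nested error model with log transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Model-based predictors of small area means improve on direct estimators on average, but they can be much worse in particular areas. We show that this can be avoided when the model is stated for the logarithm of the target variable. The errors are independent with a common unknown distribution, subject only to a finite variance in the original scale. The target area has a simple random sample, and the other areas provide some replication. We call a predictor safe if its mean squared error (MSE) in the target area is at most that of the sample mean, in finite samples, for all area effects, regression coefficients and error distributions. With three or more sample units in the area, a safe and strictly better predictor exists. With one or two, no safe improvement is possible outside a null set of area effects. From three units on, we also construct a safe predictor whose MSE converges, as the number of areas grows, to the lowest value that a safe predictor can have. This requires conditions on the design, nondegenerate errors, and random area effects with a density, but neither distribution needs to be known. Under normality, the fraction of the gain of the best predictor that is lost in the limit is exponentially small in the area sample size, and it is below $1\%$ for the simulation parameters of Mart\'in and Molina (2014). For sufficiently many areas, a clipped empirical best predictor with a residual check and a small correction is also safe.
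\end{quote}

\section{Introduction}

Mean income in a small area is commonly predicted by fitting the nested error model of Battese, Harter and Fuller (1988) to log-income. For normal area effects and errors, Mart\'in and Molina (2014) obtained the best predictor in the original scale and studied the mean squared error (MSE) of its empirical version; see also Berg and Chandra (2014). The gains over the direct estimator are large, but two objections remain. First, the MSE is averaged over the area effect, whereas the user of an estimate is concerned with one area and the effect it actually has. Given that effect, the best predictor can be worse than the sample mean by an arbitrarily large factor, and this happens in the poorest areas. Second, the back-transformation uses normality, and is in general biased without it. We ask whether the gains can be kept while guaranteeing that \emph{no area} is worse off, \emph{whatever the error distribution}.

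Classical results suggest that they cannot. A single normal mean is admissible (Blyth, 1951), so the estimator of James and Stein (1961) lowers a sum of risks only by raising some of its terms at some parameter values. The restricted Bayes rules of Hodges and Lehmann (1952) and the limited translation rules of Efron and Morris (1971, 1972), which Fay and Herriot (1979) applied to log-income, bound the harm to each normal mean but cannot remove it. If the distribution is unrestricted, the sample mean is admissible (Meeden, Ghosh and Vardeman, 1985), and the sample means of unrelated finite populations are even jointly admissible (Joshi, 1979).

The available positive results need either knowledge about the distribution or a summed loss. Searls (1964) improved on the sample mean when the coefficient of variation is known, and the improvement of Koumpis and Kalogerias (2024) has a tuning constant whose valid range depends on the distribution. Berger (1980) and DasGupta (1989) improved on standard estimators of several scale parameters under a summed loss, which is also the criterion behind the observed best predictor of Jiang, Nguyen and Rao (2011). Adaptive estimators (Bickel, 1982) and empirical Bayes methods for replicated data (Ignatiadis et al., 2019) learn the error distribution, but do not provide exact dominance for each component. Rao and Rao (2026) review current robust methods for small areas. We know of no earlier predictor that dominates the direct estimator exactly, area by area, for all area effects and error distributions.

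Here we show that the log transformation makes such predictors possible. We assume that the errors in the log scale are independent and identically distributed (iid), with finite variance in the original scale, that the target area has a simple random sample, and that the other areas provide some replication. Three sample units in the area are then sufficient for a strict improvement, and two are not (Theorem \ref{threshold}). The main result, Theorem \ref{optimal}, determines how much can be gained. For random area effects with a density and nondegenerate errors, and under conditions on the design, one predictor has the guarantee in finite samples and attains asymptotically the lowest MSE compatible with it. It does as well as a statistician who knows both distributions and has to respect the guarantee only under the true one. Under normality, this MSE differs from that of the unrestricted best predictor by a fraction of the gain that is exponentially small in the area sample size (Theorem \ref{normal}).

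The main difficulty is uniformity. Any procedure that learns the error distribution occasionally gets it wrong. When the errors are constant apart from rare outliers, the direct estimator is nearly perfect and leaves almost nothing to pay for such mistakes. We handle this with an inequality that gives a small but quantified gain under every distribution, and we show that this gain covers the mistakes.

Section \ref{secModel} states the model and the guarantee, and Section \ref{secThree} gives the sample size threshold. The optimal predictor is built in Section \ref{secBest}. Section \ref{secNormal} treats the normal model, and Section \ref{secNum} evaluates the formulas in an example and discusses the limits of the results. All proofs are in the Appendix.

\section{Model, target quantities and safe predictors}\label{secModel}

There are $D$ areas. Area $j$ has $N_j$ units and a sample $s_j$ of size $n_j\geq1$. The positive variable $w_{ji}$ satisfies
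\begin{equation}\label{model}
y_{ji}=\log w_{ji}=\bx_{ji}'\bbeta+u_j+e_{ji},\quad e_{ji}\overset{iid}{\sim}F,\quad i=1,\ldots,N_j,\ j=1,\ldots,D.
\end{equation}
The covariates $\bx_{ji}\in\RR^p$, $p\geq0$, are fixed and known for all units. The intercept and any area-level covariates are absorbed in the area effects $\bu=(u_1,\ldots,u_D)'$, which for now are arbitrary constants. The error distribution is any member of
$$
\cF=\Big\{F:\ \int e^{2t}\,dF(t)<\infty\Big\}.
$$
It need not be centered, symmetric or continuous.

Fix an area $d$, with mean $\tau_d=N_d^{-1}\sum_{i=1}^{N_d}w_{di}$. Its sample $s_d$ is drawn by simple random sampling without replacement, independently of everything else, with $f_d=n_d/N_d<1$. The samples of the other areas are regarded as fixed. Let $\bar w_{ds}$ and $\bar w_{dr}$ be the means of $w_{di}$ inside and outside $s_d$. Let $\by_{ds}$ be the vector of sample values $y_{di}$, with mean $\bar y_{ds}$. The direct estimator is $\hat\tau_d^{DIR}=\bar w_{ds}$. A predictor is a Borel function of $s_d$ and all the sample values, and we write $\MSE_{\bu}(\hat\tau_d)=E(\hat\tau_d-\tau_d)^2$, where the expectation is over $s_d$ and the errors, with $\bu$ fixed.

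We call $\hat\tau_d$ \emph{safe} if
\begin{equation}\label{safe}
\MSE_{\bu}(\hat\tau_d)\leq\MSE_{\bu}(\hat\tau_d^{DIR})\quad\mbox{for all }\bbeta\in\RR^p,\ \bu\in\RR^D,\ F\in\cF.
\end{equation}
If a safe predictor is used in each area, the comparison carries over to every weighted sum of MSEs. It also carries over to every model for the area effects, such as a spatial one, in which they are independent of the errors.

Every predictor can be written as
$$
\hat\tau_d[\delta]=f_d\bar w_{ds}+(1-f_d)\delta,\quad\mbox{with error}\quad \hat\tau_d[\delta]-\tau_d=(1-f_d)(\delta-\bar w_{dr}).
$$
When $\delta$ is a function of $(s_d,\by_{ds})$ only, we call it a \emph{rule}. A rule is \emph{harmless at} $(\bbeta,F)$ if $\hat\tau_d[\delta]$ satisfies the inequality in \eqref{safe} for this pair and all $u_d\in\RR$.

\section{Improvement of the direct estimator}\label{secThree}

We need the following replication outside the target area.
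\begin{itemize}
\item[(H1)] The sample covariates of the areas $j\neq d$, centered at their area sample means, have rank $p$, and $\sum_{j\neq d}(n_j-1)>p$.
\end{itemize}
For $p=0$, this asks for one other area with two sample units. For $a,b,c>0$, define
$$
K(a,b)=\Big\{\frac{a-b}{\max(a,b)}\Big\}^2,\qquad
\psi(a;b,c)=(a-a_*)K(a,a_*),\quad a_*=\mbox{median}(a,b,c).
$$
Note that $K(a,b)=\rho(\log a-\log b)^2$, where $\rho(t)=1-e^{-|t|}$. Let $\bar\psi_d$ be the average of $\psi$ over the values of all ordered triples of distinct units in $s_d$. Let $\check\bbeta$ be the within-area least squares estimator of $\bbeta$ from the areas $j\neq d$, and let $\ell$ be one residual of that fit which is not identically zero. For constants $C_1,\lambda>0$, put
\begin{align}
\kappa&=C_1\Big[\rho(\ell)^2+\sum_{1\leq i<i'\leq N_d}\rho\{(\bx_{di}-\bx_{di'})'\check\bbeta\}^2\Big],\notag\\
\hat\tau_d^0&=\bar w_{ds}-\frac{\lambda(1-f_d)}{n_d}\,(\bar\psi_d+10\,\kappa\,\bar w_{ds}).\label{tau0}
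\end{align}

\begin{theo}\label{threshold}
Under model \eqref{model}, the following statements hold.
\begin{itemize}
\item[(i)] Let $n_d\geq3$ and assume (H1). There are constants $C_1$ and $\lambda$, depending only on the covariates and on the sample and population sizes, for which $\hat\tau_d^0$ is safe. The inequality in \eqref{safe} is strict whenever its right-hand side is positive. If $p=0$, one may take $\lambda=1/2500$ and replace $\kappa$ by $K(w_{j1},w_{j2})$, for two sample units of an area $j\neq d$.
\item[(ii)] Let $n_d\leq2$, with any design in the other areas, and let $\hat\tau_d$ be safe. Then, for every $\bbeta$, $F$ and $(u_j)_{j\neq d}$, we have $P(\hat\tau_d=\hat\tau_d^{DIR})=1$ for Lebesgue almost every $u_d$.
\end{itemize}
\end{theo}

The term $\kappa\bar w_{ds}$ in \eqref{tau0} is a Searls-type shrinkage, with the dispersion measured in other areas. It is costly when outliers are rare, because an outlier elsewhere then disturbs an accurate estimate. The term $\bar\psi_d$ pulls an isolated observation towards the other two, so it gains precisely in that case. Each term covers the losses of the other. With only two observations, one cannot tell which is the outlier.

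\begin{rema}\rm
The original scale is essential. Suppose that a predictor of $N_d^{-1}\sum_iy_{di}$ is no worse than $\bar y_{ds}$ for all $u_d$, when $\bbeta=\mathbf 0$, $F=\cN(0,1)$ and the other effects are zero. By sufficiency, strict convexity of the loss and admissibility of a normal mean, it equals $\bar y_{ds}$ almost everywhere, however large $n_d$ is.
\end{rema}

The gain in Theorem \ref{threshold}(i) is numerically small. Its use is that it holds for every $F$, so it can pay for the errors of a much more ambitious predictor.

\section{Best safe predictor}\label{secBest}

We keep requirement \eqref{safe}, and measure efficiency under random effects $u_j\overset{iid}{\sim}G\in\cF$, independent of the errors. Write $\MSE(\hat\tau_d)=E\{\MSE_{\bu}(\hat\tau_d)\}$, and define
$$
M_d^*(\bbeta,F,G)=\inf\big\{\MSE(\hat\tau_d[\delta]):\ \delta\mbox{ is a rule that is harmless at }(\bbeta,F)\big\}.
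$$
This is a restricted Bayes risk in the sense of Hodges and Lehmann (1952). The rules in the infimum may depend on $(\bbeta,F,G)$, and need not behave well under any other error distribution.

We let $D\to\infty$ by adding areas, with area $d$ unchanged. From now on, (H1) is assumed for a fixed initial set of $D_0$ areas that contains $d$, and $\hat\tau_d^0$ is computed from them. Label as $j=1,\ldots,m$ the areas other than $d$ with $n_j\geq3$. Label three sample units of each as $1,2,3$, and let $\bz_j=\bx_{j2}-\bx_{j1}$. We assume:
\begin{itemize}
\item[(H2)] $m\to\infty$, and the covariates are uniformly bounded;
\item[(H3)] if $p\geq1$, then $\liminf_{m}\lambda_{\min}(m^{-1}\sum_{j=1}^m\bz_j\bz_j')>0$, where $\lambda_{\min}$ is the smallest eigenvalue.
\end{itemize}
The predictor is built in four steps. Taking the worst case over a confidence set, as in Steps 2 and 3, is a device familiar from testing (Berger and Boos, 1994).

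\begin{itemize}
\item[1)] Let $r_{ji}(\bbeta)=y_{ji}-\bx_{ji}'\bbeta$ and $\bxi_j(\bbeta)=(\xi_{j1},\xi_{j2})=(r_{j2}-r_{j1},r_{j3}-r_{j1})$. Let $h_l(\bxi)=\exp(-|\bxi-\bq_l|^2/2)$, where $\bq_1,\bq_2,\ldots$ enumerate $\mathbb Q^2$. Define $\cC_m$ as the set of $(\bbeta,F)\in\RR^p\times\cF$ such that
\begin{align}
&\Big|\frac1m\sum_{j=1}^m\bz_j\tanh\xi_{j1}(\bbeta)\Big|_\infty<m^{-1/4},\label{C1}\\
&\Big|\frac1m\sum_{j=1}^mh_l\{\bxi_j(\bbeta)\}-E_Fh_l(e_2-e_1,e_3-e_1)\Big|<m^{-1/4},\quad l\leq m,\label{C2}
\end{align}
where $e_1,e_2,e_3$ are iid from $F$. Define $\cC_m^+$ as the set of $(\bbeta,F,G)\in\cC_m\times\cF$ such that, with $u\sim G$ independent of $e_1$,
\begin{equation}\label{C3}
\Big|\frac1m\sum_{j=1}^mh_l\{r_{j1}(\bbeta),0\}-E_{F,G}\,h_l(u+e_1,0)\Big|<m^{-1/4},\quad l\leq m.
\end{equation}

\item[2)] Fix a countable set of continuous functions with compact support on $\RR^{n_d}$, dense among such functions in the supremum norm. Let $\delta_0=\bar w_{ds}$, and let $\delta_1,\delta_2,\ldots$ enumerate the rules
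\begin{equation}\label{list}
\exp(\bar y_{ds})\{\varphi_0(s_d,\by_{ds}-\bar y_{ds}\uno)+\varphi_1(s_d,\by_{ds})\}
\end{equation}
with $\varphi_0(s,\cdot)$ and $\varphi_1(s,\cdot)$ in this set for each $s$. The index $0$ is \emph{eligible}. An index $1\leq k\leq m$ is eligible if $|\delta_k|\leq m\exp(\bar y_{ds})$ identically and $\delta_k$ is harmless at every pair in $\cC_m$.

\item[3)] Let $\hat k$ be the smallest eligible index that maximizes
$$
\inf_{(\bbeta,F,G)\in\cC_m^+}\big\{\MSE(\hat\tau_d^{DIR})-\MSE(\hat\tau_d[\delta_k])\big\},
$$
with $\hat k=0$ if $\cC_m^+$ is empty.

\item[4)] Given an integer $m_0$, put $\hat\tau_d^S=\hat\tau_d^0$ if $m<m_0$, and otherwise
$$
\hat\tau_d^S=(1-m^{-1})\,\hat\tau_d[\delta_{\hat k}]+m^{-1}\hat\tau_d^0.
$$
\end{itemize}

\begin{theo}\label{optimal}
Assume model \eqref{model}, $n_d\geq3$ and (H1)--(H3). There is an $m_0$, depending only on the design, for which the following statements hold.
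\begin{itemize}
\item[(i)] The predictor $\hat\tau_d^S$ is safe for every $D\geq D_0$.
\item[(ii)] For every $D$, every safe predictor satisfies $\MSE(\hat\tau_d)\geq M_d^*(\bbeta,F,G)$, for all $\bbeta$ and all $F,G\in\cF$.
\item[(iii)] For every $\bbeta$, every nondegenerate $F\in\cF$ and every $G\in\cF$ with a Lebesgue density,
$$
\lim_{D\to\infty}\MSE(\hat\tau_d^S)=M_d^*(\bbeta,F,G).
$$
\end{itemize}
\end{theo}

The threshold is therefore abrupt. With $n_d=2$, protection against all error distributions costs the whole gain. With $n_d=3$, it costs nothing asymptotically beyond protection under the true one.

\section{Safe empirical best predictor under normality}\label{secNormal}

Let now $F=\cN(0,\sigma_e^2)$ and $G=\cN(\mu,\sigma_u^2)$, with positive variances, and write $\bomega=(\bbeta,\mu,\sigma_u^2,\sigma_e^2)$. Put $v_d=\sigma_e^2/n_d$ and $\gamma_d=\sigma_u^2/(\sigma_u^2+v_d)$. Let $\bar r_d$ be the sample mean of $y_{di}-\bx_{di}'\bbeta$, and let $\bar c_{dr}$ be the out-of-sample mean of $\exp(\bx_{di}'\bbeta)$. Consider the rules
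\begin{align*}
\delta^B&=\bar c_{dr}\exp\{\mu+\gamma_d(\bar r_d-\mu)+(\gamma_dv_d+\sigma_e^2)/2\},\\
\delta^P&=\bar c_{dr}\exp\{\bar r_d+(\sigma_e^2-3v_d)/2\}.
\end{align*}
Then $\tilde\tau_d=\hat\tau_d[\delta^B]$ is the best predictor of Mart\'in and Molina (2014, Theorem 1), and $\delta^P$ is the usual minimum MSE equivariant estimator of a lognormal mean (Zellner, 1971). In the manner of Efron and Morris (1971), we limit the distance between them:
$$
\delta^{C}_a=\min\big[\max\{\delta^B,(1-a)\delta^P\},(1+a)\delta^P\big].
$$
Define $a_d>0$ and $\varsigma_d>0$ by
$$
a_d^2=1-e^{v_d}\Big(1-\frac{e^{\sigma_e^2}-1}{n_d}\Big),\qquad\varsigma_d^2=(1-\gamma_d)v_d.
$$
The first expression is positive because $(e^{\sigma_e^2}-1)/n_d>v_d>1-e^{-v_d}$.

\begin{theo}\label{normal}
Under the normal model, let $0\leq a\leq a_d$ and $\log Z\sim\cN(-\varsigma_d^2/2,\varsigma_d^2)$.
\begin{itemize}
\item[(i)] The rule $\delta_a^C$ is harmless at $(\bbeta,\cN(0,\sigma_e^2))$.
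\item[(ii)] The fraction of the gain of the best predictor that it loses satisfies
$$
\frac{\MSE(\hat\tau_d[\delta_a^C])-\MSE(\tilde\tau_d)}{\MSE(\hat\tau_d^{DIR})-\MSE(\tilde\tau_d)}
\leq L_d(a):=\frac{E(|Z-1|-a)_+^2}{a_d^2+\exp(\varsigma_d^2)-1}.
$$
\item[(iii)] For fixed variance components, $L_d(a_d)=O\{\exp(-n_d\sigma_u^2/4)\}$ as $n_d\to\infty$.
\end{itemize}
\end{theo}

Part (i) gives $M_d^*\leq\MSE(\hat\tau_d[\delta^C_{a_d}])$, so Theorem \ref{optimal} has the following consequence.

\begin{coro}\label{cor}
If $n_d\geq3$ and (H1)--(H3) hold, then under the normal model the safe predictor $\hat\tau_d^S$ retains, as $D\to\infty$, at least the fraction $1-L_d(a_d)$ of the gain of the best predictor over the direct estimator.
\end{coro}

If efficiency is wanted only under normality, no optimization over $\cC_m$ is needed. Fix $\eta\in(0,1)$ and a compact set $\Omega\subset\RR^{p+1}\times(0,\infty)^2$. Let $\hat\bomega$ be an estimator of $\bomega$ computed without area $d$, for instance by maximum likelihood. Check whether $\hat\bomega\in\Omega$ and whether the fitted pair $(\hat\bbeta,\cN(0,\hat\sigma_e^2))$ satisfies the $m+p$ inequalities \eqref{C1}--\eqref{C2}. If so, let $\hat\delta$ be $\delta^C_{\eta a_d}$ evaluated at $\hat\bomega$. If not, let $\hat\delta=\bar w_{ds}$. Define
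$$
\hat\tau_d^{SE}=(1-m^{-1})\,\hat\tau_d[\hat\delta]+m^{-1}\hat\tau_d^0.
$$

\begin{theo}\label{explicit}
Assume model \eqref{model}, $n_d\geq3$ and (H1)--(H3).
\begin{itemize}
\item[(i)] There is an $m_1$, depending only on the design, $\Omega$ and $\eta$, such that $\hat\tau_d^{SE}$ is safe for all $m\geq m_1$, whichever estimator $\hat\bomega$ is used.
\item[(ii)] If the normal model holds with $\bomega$ interior to $\Omega$, and $\hat\bomega-\bomega=o_p(m^{-1/4})$, then $\MSE(\hat\tau_d^{SE})\to\MSE(\hat\tau_d[\delta^C_{\eta a_d}])$.
\end{itemize}
\end{theo}

Part (i) covers every $F\in\cF$, including those that the residual check cannot distinguish from a normal distribution.

\section{Numerical illustration and scope}\label{secNum}

Take the parameters of the simulation in Mart\'in and Molina (2014): no covariates, $\sigma_e^2=1$, $\sigma_u^2=0.3$, $n_d=10$ and $N_d=200$. The figures below come from closed formulas. After division by $(1-f_d)^2\exp(2u_d+\sigma_e^2)$, the value of $\MSE_{\bu}$ is $(e-1)(1/10+1/190)$ for the direct estimator, and for the best predictor it is
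$$
\exp(2A+2\gamma_d^2v_d)-2\exp(A+\gamma_d^2v_d/2)+1+\frac{e-1}{190},\qquad A=\frac{\gamma_dv_d}{2}-(1-\gamma_d)(u_d-\mu).
$$
The ratio of the second to the first is about $1.6$ at $u_d=\mu-2\sigma_u$ and $2.9$ at $u_d=\mu-3\sigma_u$, and it is unbounded as $u_d\to-\infty$. For the clipped rule with $a_d\approx0.291$, the ratio never exceeds one. Averaged over $u_d$, the best predictor has about $0.449$ times the MSE of the direct estimator, and the clipped rule about $0.453$ times. Here $L_d(a_d)\approx0.007$, so by Corollary \ref{cor} more than $99\%$ of the gain is retained in the limit.

The guarantee \eqref{safe} is exact, but the efficiency statements for $\hat\tau_d^S$ and $\hat\tau_d^{SE}$ are limits as $D\to\infty$. We give no rate of convergence and no numerical values for $m_0$ and $m_1$, which may be very large. The construction of $\hat\tau_d^S$ shows what is attainable and is not proposed as an algorithm. The benchmark throughout is the sample mean under simple random sampling, and the error distribution has to be common to all areas.

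\section*{APPENDIX: PROOFS}

We drop the subscript $d$ from the quantities of the target area, so that $n=n_d$, $N=N_d$, $u=u_d$, and so on. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|=\|\cdot\|_2$. Up to the end of the proof of Lemma \ref{guard}, the effects $\bu$ are fixed, and $C$ and $c$ denote positive constants that depend on the design but not on $\bbeta$, $\bu$, $F$ or $m$.

Let $W_0,\ldots,W_{N-1}$ be the values $w_i$ of the target area in uniformly random order, the sample being $W_1,\ldots,W_n$. These variables are exchangeable. With $V=E(W_1-W_0)^2/2$, it follows that
\begin{equation}\label{exch}
nE\{\bar w_s(\bar w_s-\bar w_r)\}=V,\qquad E(\bar w_s-\bar w_r)^2=V\{n^{-1}+(N-n)^{-1}\}.
\end{equation}
For $n\geq3$, let $W_*$ be the median of $W_1,W_2,W_3$, and put
$$
R(a,b)=(a-b)^2K(a,b),\quad Q=ER(W_1,W_*),\quad\bar K=\max_{i\neq i'}EK(w_i,w_{i'}),\quad S=\max_iEw_i^2.
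$$

\begin{lemm}\label{median}
If $n\geq3$, then
$$
nE\{\bar\psi(\bar w_s-\bar w_r)\}\geq Q-9V\bar K,\qquad E\bar\psi^2\leq Q,\qquad E\{W_3^2K(W_1,W_2)^2\}\leq24Q.
$$
\end{lemm}

\subsection*{PROOF OF LEMMA \ref{median}}

The derivative of $(a-t)K(a,t)$ in $t$ is $-3K(a,t)$ for $t<a$, and $-3K(a,t)+2K(a,t)^{3/2}$ for $t>a$. For $t$ between $a$ and $c$, its absolute value is therefore at most $3K(a,c)$. The median of $(a,b,c)$ is the projection of $b$ on the interval between $a$ and $c$. Hence
$$
|\psi(a;b,c)-\psi(a;b',c)|\leq3K(a,c)|b-b'|.
$$
Write $\psi_1=\psi(W_1;W_2,W_3)$. Exchanging $W_0$ and $W_2$ gives
\begin{align*}
E\{(W_2-W_0)\psi_1\}&=\tfrac12E[(W_2-W_0)\{\psi(W_1;W_2,W_3)-\psi(W_1;W_0,W_3)\}]\\
&\geq-\tfrac32E\{(W_2-W_0)^2K(W_1,W_3)\}\geq-3V\bar K,
\end{align*}
because the four variables are independent given their labels. The same bound holds for $E\{(W_3-W_0)\psi_1\}$. If $\psi_1\neq0$, then $W_*$ lies between $W_1$ and $W_2$, so $(W_1-W_2)\psi_1\geq R(W_1,W_*)$ in all cases. By exchangeability,
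\begin{align*}
nE\{\bar\psi(\bar w_s-\bar w_r)\}&=E\{\psi_1(W_1+W_2+W_3-3W_0)\}\\
&=E[\psi_1\{(W_1-W_2)+2(W_2-W_0)+(W_3-W_0)\}]\geq Q-9V\bar K.
\end{align*}
The second claim follows from $\psi_1^2\leq R(W_1,W_*)$ and Jensen's inequality.

For the third, let $a\leq b\leq c$ be the ordered values of $W_1,W_2,W_3$. Then
$$
W_3^2K(W_1,W_2)^2\leq c^2K(a,c)^2=\frac{(c-a)^4}{c^2}\leq8\{R(a,b)+R(c,b)\}=8\sum_{i=1}^3R(W_i,W_*),
$$
and the last expression has mean $24Q$. \hfill$\Box$

\medskip
For $q=2,4$, let $\nu_q=\|\rho(e_1-e_2)\|_q$. Put $\Lambda=Q+VE\kappa$.

\begin{lemm}\label{gauge}
Let $n\geq3$ and assume (H1). For a suitable $C_1$ depending only on the design,
$$
E\kappa\geq\bar K,\qquad SE\kappa^2\leq C\Lambda,\qquad S\nu_2^4\leq C\Lambda,
$$
and $\Lambda>0$ whenever $V>0$.
\end{lemm}

\subsection*{PROOF OF LEMMA \ref{gauge}}

The function $\rho$ is even and subadditive, and $\rho(at)\leq\max(1,|a|)\rho(t)$. Consider a variable $T=t+\sum_ia_ie_i$, with $t$ constant and $\sum_ia_i=0$. The sum is a linear combination of differences of errors. Moreover, replacing $e_i$ by an independent copy $e_i'$ changes $T$ by $a_i(e_i'-e_i)$. These two facts give
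\begin{equation}\label{contrast}
\|\rho(T-t)\|_q\leq C\nu_q,\qquad\nu_q\leq2\max(1,|a_i|^{-1})\|\rho(T)\|_q\quad\mbox{if }a_i\neq0,
\end{equation}
where $C$ depends only on the $a_i$. The residual $\ell$ has this form with $t=0$, and $(\bx_i-\bx_{i'})'\check\bbeta$ has it with $t=(\bx_i-\bx_{i'})'\bbeta$. Let $b=\max_{i,i'}\rho\{(\bx_i-\bx_{i'})'\bbeta\}$. By \eqref{contrast}, we can choose $C_1$ so that
\begin{equation}\label{kap}
E\kappa\geq(\nu_2+b)^2\geq\bar K,\qquad E\kappa^2\leq C(\nu_4^4+b^4).
\end{equation}

Write $w_i=c_i\varepsilon_i$, with $\varepsilon_i=\exp(e_i)$. Number the units so that $c_1$ is the largest $c_i$ and $c_2$ the smallest. Then $S=c_1^2E\varepsilon^2$, $b=1-c_2/c_1$, and
$$
2N^2V\geq E(w_1-w_2)^2\geq\max\{(c_1-c_2)^2E\varepsilon^2,\ c_1^2\var(\varepsilon)\}.
$$
Also $\nu_2\leq2\|\rho(e_1-\log E\varepsilon)\|\leq2\var(\varepsilon)^{1/2}/E\varepsilon$ and $\nu_2\leq1$, so that $\nu_2^2E\varepsilon^2\leq5\var(\varepsilon)$. Therefore $S(b^2+\nu_2^2)\leq CV$, and \eqref{kap} yields
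$$
S(b^4+\nu_2^4)\leq CVE\kappa\leq C\Lambda.
$$
Next apply \eqref{contrast} to $T=y_2-y_3$, and then Lemma \ref{median}:
$$
S\nu_4^4\leq16E\{w_1^2K(w_2,w_3)^2\}\leq16N^3E\{W_3^2K(W_1,W_2)^2\}\leq CQ.
$$
With \eqref{kap}, this proves $SE\kappa^2\leq C\Lambda$. Finally, $V>0$ implies $\bar K>0$, and so $\Lambda\geq V\bar K>0$. \hfill$\Box$

\subsection*{PROOF OF THEOREM \ref{threshold}}

(i) Let $\Psi=\bar\psi+10\kappa\bar w_s$. The variable $\kappa$ is independent of the target area. By \eqref{exch} and Lemmas \ref{median} and \ref{gauge},
\begin{align*}
nE\{\Psi(\bar w_s-\bar w_r)\}&\geq Q-9V\bar K+10VE\kappa\geq\Lambda,\\
E\Psi^2&\leq\{Q^{1/2}+10(SE\kappa^2)^{1/2}\}^2\leq C_2\Lambda,
\end{align*}
for a design constant $C_2$. Taking $\lambda=1/C_2$ and expanding the square, we obtain
\begin{equation}\label{reserve}
\MSE_{\bu}(\hat\tau^0)-\MSE_{\bu}(\hat\tau^{DIR})\leq\frac{(1-f)^2}{n^2}(-2\lambda+C_2\lambda^2)\Lambda=-\frac{(1-f)^2}{C_2n^2}\,\Lambda.
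\end{equation}
This is negative if $V>0$, that is, if the direct estimator has positive MSE. If $p=0$ and $\kappa=K(w_{j1},w_{j2})$, then $E\kappa=\bar K$ and $SE\kappa^2=E\{W_3^2K(W_1,W_2)^2\}\leq24Q$. We may then take $C_2=2500>(1+10\sqrt{24})^2$.

\medskip\noindent
(ii) Let $n=2$, and let $\by_o$ collect the log-values sampled in the other areas. Write the safe predictor as $\hat\tau[\bar w_s+g]$, with $g=g(s;y_1,y_2;\by_o)$. Safety means that
\begin{equation}\label{diff}
E\{g^2+2g(\bar w_s-\bar w_r)\}\leq0
\end{equation}
for all parameter values. Call $\alpha=(s,\Delta,\by_o)$, with $\Delta\in\RR$, a configuration. Its order is the number of nonzero entries of $(\Delta,\by_o)$. Put
$$
g_\alpha(t)=e^{-t-\Delta/2}g(s;t,t+\Delta;\by_o).
$$
We prove by induction on the order that $g_\alpha=0$ almost everywhere, for each $\alpha$.

Assume this for all orders below $k\geq0$, and fix a configuration of order $k$. Take a finite symmetric set $A\subset\RR\setminus\{0\}$ containing its nonzero entries. For small $\epsilon>0$, let $F_\epsilon$ put mass $\epsilon e^{-t}$ on each $t\in A$ and the remaining mass on $0$. We apply \eqref{diff} with $F_\epsilon$, $\bbeta=\mathbf 0$ and $u_j=0$ for $j\neq d$. Then $\bar w_r$ is independent of the data and has mean $e^u\{1+O(\epsilon)\}$, and \eqref{diff} is a finite sum over samples and patterns of sample errors.

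A pattern with fewer than $k$ nonzero errors gives a configuration of order below $k$. So does a pattern with $k$ nonzero errors, two of them in the target area. These patterns contribute zero for almost all $u$. The patterns with more than $k$ nonzero errors contribute $O(\epsilon^{k+1})$. In the remaining patterns, the errors of the target area are $(0,0)$, $(0,\Delta)$ or $(-\Delta,0)$, with $\Delta\in A$. The corresponding values of $e^{-2u}\{g^2+2g(\bar w_s-e^u)\}$ are
$$
g_\alpha(u)^2,\qquad e^{\Delta}\{g_\alpha(u)^2+2\sigma_\alpha g_\alpha(u)\},\qquad e^{-\Delta}\{g_\alpha(u-\Delta)^2-2\sigma_\alpha g_\alpha(u-\Delta)\},
$$
where $\sigma_\alpha=\sinh(\Delta/2)$. The factors $e^{\pm\Delta}$ cancel against the masses of $F_\epsilon$. Divide \eqref{diff} by $\epsilon^k$ and let $\epsilon\to0$. For almost all $u$, we get
\begin{equation}\label{flow}
\sum_\alpha\pi_\alpha\big[g_\alpha(u)^2+g_\alpha(u-\Delta)^2+2\sigma_\alpha\{g_\alpha(u)-g_\alpha(u-\Delta)\}\big]\leq0.
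\end{equation}
The sum is over the finitely many configurations of order $k$ with entries in $A\cup\{0\}$, and the weights $\pi_\alpha>0$ do not depend on $u$. When $\Delta=0$, the weight includes a factor $1/2$.

By \eqref{flow}, these $g_\alpha$ are essentially bounded. Multiply \eqref{flow} by $\chi(u)^2$, where $\chi(u)=(1-|u|/T)_+$, and integrate. With $\chi_\Delta=\chi(\cdot+\Delta)$, this gives
$$
\sum_\alpha\pi_\alpha\int\big\{g_\alpha^2(\chi^2+\chi_\Delta^2)+2\sigma_\alpha g_\alpha(\chi^2-\chi_\Delta^2)\big\}\,du\leq0.
$$
Since $|2\sigma_\alpha g_\alpha(\chi^2-\chi_\Delta^2)|\leq g_\alpha^2(\chi^2+\chi_\Delta^2)/2+4\sigma_\alpha^2(\chi-\chi_\Delta)^2$, it follows that
$$
\sum_\alpha\pi_\alpha\int g_\alpha^2\chi^2\,du\leq8\sum_\alpha\pi_\alpha\sigma_\alpha^2\int(\chi-\chi_\Delta)^2\,du=O(T^{-1}).
$$
Letting $T\to\infty$ completes the induction. This last step is the classical argument of Blyth (1951) and Stein (1959).

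Now take any $\bbeta$, $F$ and $(u_j)_{j\neq d}$. Given the sample and the errors, the configuration does not depend on $u$, so $g=0$ for almost all $u$. Fubini's theorem gives the claim. For $n=1$ the proof is the same with $\Delta=0$ throughout, and \eqref{flow} is a sum of squares. \hfill$\Box$

\medskip
Theorems \ref{optimal} and \ref{explicit} rest on four more lemmas, in which $n\geq3$ and (H1)--(H3) are assumed. The first shows that the gain \eqref{reserve} pays for the failures of the confidence set, uniformly in the parameters.

\begin{lemm}\label{guard}
There is an $m_0$, depending only on the design, with the following property for $m\geq m_0$. Let $\hat\delta$ be a rule chosen measurably from the data of the other areas. Suppose that, for all such data, $|\hat\delta|\leq m\bar w_s$ and $\hat\delta$ is harmless at every pair in $\cC_m$. Then $(1-m^{-1})\hat\tau[\hat\delta]+m^{-1}\hat\tau^0$ is safe.
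\end{lemm}

\subsection*{PROOF OF LEMMA \ref{guard}}

At the true $(\bbeta,F)$, each of the $m+p$ inequalities in \eqref{C1}--\eqref{C2} has the form $|\sum_jX_j|<m^{3/4}$. The $X_j$ are independent, bounded by a design constant $B$, and centered; for \eqref{C1} this holds because $e_2-e_1$ is symmetric. Since $|\tanh t|\leq C\rho(t)$ and $|h_l(t_1,t_2)-h_l(0,0)|\leq C\{\rho(t_1)+\rho(t_2)\}$, we also have $\var(X_j)\leq C\nu_2^2$.

The inequalities of Hoeffding (1963) and Bennett (1962) bound the probability $P$ that a given inequality fails by
$$
P\leq2\exp\{-\sqrt m/(2B^2)\}\qquad\mbox{and}\qquad P\leq2\Big\{\frac{e\sum_j\var(X_j)}{Bm^{3/4}}\Big\}^{m^{3/4}/B}.
$$
Once $m^{3/4}\geq4B$, the second bound and $P\leq1$ imply $P\leq C(\nu_2^2m^{1/4})^4$. Take the geometric mean of this and the first bound, and sum over the inequalities:
$$
P\{(\bbeta,F)\notin\cC_m\}\leq C\nu_2^4\,m^{3/2}e^{-c\sqrt m}.
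$$
Condition on the other areas. If $(\bbeta,F)\in\cC_m$, the rule $\hat\delta$ is harmless at the truth. Otherwise, the conditional mean of $(\hat\delta-\bar w_r)^2$ is at most $(m+1)^2S$. By Lemma \ref{gauge},
$$
\MSE_{\bu}(\hat\tau[\hat\delta])-\MSE_{\bu}(\hat\tau^{DIR})\leq Cm^4e^{-c\sqrt m}S\nu_2^4\leq Cm^4e^{-c\sqrt m}\Lambda.
$$
By convexity and \eqref{reserve}, the corresponding difference for the mixture is at most $(Cm^4e^{-c\sqrt m}-c/m)\Lambda$. The factor in parentheses is negative for all large $m$, and it is free of $\bbeta$, $\bu$ and $F$. \hfill$\Box$

\medskip
In the next lemma and in Lemma \ref{dense}, the variables $\by_s$, $\bar y_s$, $\bar w_s$ and $\bar w_r$ are generated with zero area effect. For a rule $\delta$, put
$$
\delta^u=e^{-u}\delta(s,\by_s+u\uno),\qquad\Gamma_\delta(u;\bbeta,F)=\|\bar w_s-\bar w_r\|^2-\|\delta^u-\bar w_r\|^2.
$$
Then $\delta$ is harmless at $(\bbeta,F)$ if and only if $\Gamma_\delta\geq0$ for all $u$, and
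\begin{equation}\label{gain}
\MSE(\hat\tau^{DIR})-\MSE(\hat\tau[\delta])=(1-f)^2\int e^{2u}\,\Gamma_\delta(u;\bbeta,F)\,dG(u).
\end{equation}
Translating $F$ does not affect harmlessness. Translating $F$ and $G$ by opposite amounts does not affect \eqref{gain}. Call a rule \emph{regular} if $\delta=e^{\bar y_s}\varphi(s,\by_s)$, with each $\varphi(s,\cdot)$ bounded and uniformly continuous. In that case $\Gamma_\delta$ is continuous in $u$. The rules \eqref{list} are regular.

The next lemma requires no convergence of moments. The reason is that outliers too rare to be detected hurt the sample mean more than they hurt a regular rule.

\begin{lemm}\label{semi}
Let $\delta=e^{\bar y_s}\varphi$ be regular, and let $\delta_{(k)}=e^{\bar y_s}\varphi_k$ with $\varphi_k\to\varphi$ uniformly. If $\bbeta_k\to\bbeta$ and $F_k\to F$ weakly, with $F_k,F\in\cF$, then
$$
\liminf_{k\to\infty}\ \inf_{u\in\RR}\ \{\Gamma_{\delta_{(k)}}(u;\bbeta_k,F_k)-\Gamma_\delta(u;\bbeta,F)\}\geq0.
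$$
\end{lemm}

\subsection*{PROOF OF LEMMA \ref{semi}}

Use a common sample $s$, and couple the errors by their quantile functions, independently across units. The exponentiated errors then satisfy $\varepsilon_{ki}\to\varepsilon_i>0$ almost surely. A subscript $k$ marks the variables generated under $(\bbeta_k,F_k)$. Put
$$
\varepsilon_{ki}^\circ=(\varepsilon_{ki}-2\varepsilon_i)_+,\qquad B_k=\|\varepsilon^\circ_{ki}\|,\qquad p_k=P(\varepsilon^\circ_{ki}>0).
$$
The sequence $B_k$ may be unbounded. However, $p_k\to0$, and $\varepsilon_{ki}-\varepsilon^\circ_{ki}\to\varepsilon_i$ in $L^2$ by dominated convergence. With $w_{ki}^\circ=\exp(\bx_i'\bbeta)\varepsilon_{ki}^\circ$, we thus have
\begin{equation}\label{split}
\|w_{ki}-w_i-w_{ki}^\circ\|=o(1+B_k).
\end{equation}

H\"older's inequality gives $E(\varepsilon_{ki}^\circ)^{2/n}\leq p_k^{1-1/n}B_k^{2/n}$. As $|a^{1/n}-b^{1/n}|\leq|a-b|^{1/n}$, it follows that
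$$
\|\varepsilon_{ki}^{1/n}-\varepsilon_i^{1/n}\|=o\{(1+B_k)^{1/n}\},\qquad\|\varepsilon_{ki}^{1/n}\|=O\{(1+B_k)^{1/n}\}.
$$
Replacing the $n$ independent factors of the geometric mean one at a time, we obtain $\|e^{\bar y_{ks}}-e^{\bar y_s}\|=o(1+B_k)$. Moreover, $\sup_u|\varphi_k(s,\by_{ks}+u\uno)-\varphi(s,\by_s+u\uno)|$ is bounded and tends to zero almost surely. Hence
\begin{equation}\label{split2}
\sup_u\|\delta_{(k)}^u-\delta^u\|=o(1+B_k),
\end{equation}
where $\delta^u_{(k)}$ is evaluated at $\by_{ks}$.

The variables $|\delta^u-\bar w_r|$ and $|\bar w_s-\bar w_r|$ are bounded by one square integrable variable that is free of $u$ and $k$. The means $\bar w_{ks}^\circ$ and $\bar w_{kr}^\circ$ vanish outside an event of probability at most $Np_k$. By the Cauchy--Schwarz inequality, the inner products between the former and the latter variables are $o(B_k)$. So \eqref{split} and \eqref{split2} give, uniformly in $u$,
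\begin{align*}
\|\delta_{(k)}^u-\bar w_{kr}\|^2&=\|\delta^u-\bar w_r\|^2+\|\bar w_{kr}^\circ\|^2+o(1+B_k^2),\\
\|\bar w_{ks}-\bar w_{kr}\|^2&=\|\bar w_s-\bar w_r\|^2+\|\bar w_{ks}^\circ-\bar w_{kr}^\circ\|^2+o(1+B_k^2).
\end{align*}
The difference in the lemma therefore equals $\|\bar w_{ks}^\circ\|^2-2E(\bar w_{ks}^\circ\bar w_{kr}^\circ)+o(1+B_k^2)$. The first term is at least $c'B_k^2$, with $c'>0$ free of $k$. By independence, the second is of order $(E\varepsilon_{ki}^\circ)^2\leq p_kB_k^2$. The difference is thus at least $\{c'-o(1)\}B_k^2-o(1)$. \hfill$\Box$

\begin{lemm}\label{consist}
Consider arbitrary data sets along a sequence $m\to\infty$. Suppose that $(\bbeta_m,F_m)$ and $(\tilde\bbeta_m,\tilde F_m)$ belong to $\cC_m$, with $\tilde\bbeta_m\to\bbeta$ and $\tilde F_m\to F\in\cF$ weakly. Then $\bbeta_m\to\bbeta$ and, along a subsequence, suitable translates of $F_m$ converge weakly to $F$. If also $(\bbeta_m,F_m,G_m)$ and $(\bbeta,F,G)$ belong to $\cC_m^+$, the opposite translates of $G_m$ converge weakly to $G$ along that subsequence.
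\end{lemm}

\subsection*{PROOF OF LEMMA \ref{consist}}

If the integrals of all $h_l$ under a sequence of probability measures converge to those under a probability measure $P$, the sequence converges weakly to $P$. Indeed, every vague limit has the same Gaussian convolution as $P$. The same is true on $\RR$ for the functions $h_l(\cdot,0)$.

Let $P_F$ be the law of $(e_2-e_1,e_3-e_1)$. By \eqref{C2}, the empirical law of the $\bxi_j(\tilde\bbeta_m)$ converges to $P_F$, so it is tight. If $p\geq1$, then by (H2) and (H3) there are $T,c'>0$ such that, for large $m$,
$$
\lambda_{\min}\Big[\frac1m\sum_j\bz_j\bz_j'\,1\{|\xi_{j1}(\tilde\bbeta_m)|\leq T\}\Big]\geq c'.
$$
Let $U(\bbeta)$ be the vector in \eqref{C1}. Suppose that $|\bbeta_m-\tilde\bbeta_m|\geq t>0$, and let $\mathbf a$ be the unit vector in the direction of $\bbeta_m-\tilde\bbeta_m$. Since $\tanh$ is increasing,
$$
2\sqrt p\,m^{-1/4}\geq\mathbf a'\{U(\tilde\bbeta_m)-U(\bbeta_m)\}\geq\mathbf a'\{U(\tilde\bbeta_m)-U(\tilde\bbeta_m+t\mathbf a)\}\geq\frac{c't}{\cosh^2(T+t\sup_j|\bz_j|)}.
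$$
This fails for large $m$, so $\bbeta_m\to\bbeta$. As the covariates are bounded, the empirical law of the $\bxi_j(\bbeta_m)$ also tends to $P_F$. By \eqref{C2}, $P_{F_m}\to P_F$.

The symmetrization inequality $P(|e_1-\mbox{median}|>t)\leq2P(|e_2-e_1|>t)$ shows that the $F_m$, centered at their medians, are tight. Let $F_*$ be a subsequential limit, so that $P_{F_*}=P_F$. We show that $F_*$ is a translate of $F$, by a variant of the argument of Kotlarski (1967). The characteristic functions satisfy
$$
\phi_*(t)\phi_*(t')\phi_*(-t-t')=\phi(t)\phi(t')\phi(-t-t').
$$
The function $z\mapsto\int e^{zt}dF(t)$ is continuous on the strip $0\leq\mathrm{Re}\,z\leq2$, holomorphic inside it, and not identically zero. By the reflection principle, it cannot vanish on a segment of the imaginary axis. Thus $O=\{\phi\neq0\}$ is open and dense, and it contains an interval $(-t_0,t_0)$.

Taking $t'=-t$ gives $|\phi_*|=|\phi|$. Hence $H=\phi_*/\phi$ is continuous and unimodular on $O$, and $H(t+t')=H(t)H(t')$ whenever $t,t',t+t'\in O$. So $H(t)=e^{iat}$ on $(-t_0,t_0)$ for some real $a$. Then $H(t)e^{-iat}$ takes equal values at any two points of $O$ less than $t_0$ apart. Since $O$ is dense, this value is always $1$, and $F_*$ is a translate of $F$.

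Finally, translate $F_m$ so that $F_m\to F$, and translate $G_m$ in the opposite direction. By \eqref{C3} and $\bbeta_m\to\bbeta$, we have $G_m*F_m\to G*F$. Hence $G_m$ is tight. The characteristic function of any limit agrees with that of $G$ on $O$, and therefore everywhere. \hfill$\Box$

\begin{lemm}\label{dense}
Let $F\in\cF$ be nondegenerate, and let $G\in\cF$ have a density. For every $\bbeta$ and $\epsilon>0$, there is a $k\geq1$ with $\inf_u\Gamma_{\delta_k}(u;\bbeta,F)>0$ and $\MSE(\hat\tau[\delta_k])\leq M^*(\bbeta,F,G)+\epsilon$.
\end{lemm}

\subsection*{PROOF OF LEMMA \ref{dense}}

Call a rule \emph{strict} if $\sup_u\|\delta^u-\bar w_r\|<\|\bar w_s-\bar w_r\|$. We start from a harmless rule $\delta$ whose MSE is close to $M^*$, and modify it in five steps. Each step returns a strict rule and raises the MSE by as little as we wish.

\medskip\noindent
\textbf{(A) Strictness.} Since $V>0$, \eqref{exch} shows that $\delta_*=(1-t)\bar w_s$ is strict for small $t>0$. Replace $\delta$ by a convex combination of $\delta$ and $\delta_*$, with a small positive weight on $\delta_*$.

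\medskip\noindent
\textbf{(B) Truncation.} Project $\delta$ on $[0,Le^{\bar y_s}]$. If $\bar w_r\leq Le^{\bar y_s}$, this does not increase $|\delta^u-\bar w_r|$. Otherwise the new error is at most $\bar w_r$. So $\|\delta^u-\bar w_r\|^2$ increases by at most $E[\bar w_r^2\,1\{\bar w_r>Le^{\bar y_s}\}]$, which is free of $u$ and small for large $L$. Truncate $\delta_*$ in the same way. With $\bzeta=\by_s-\bar y_s\uno$, we now have strict rules $\delta=e^{\bar y_s}\varphi(s,\bar y_s,\bzeta)$ and $\delta_*=e^{\bar y_s}\varphi_0(s,\bzeta)$, where $0\leq\varphi,\varphi_0\leq L$.

\medskip\noindent
\textbf{(C) Localization.} Let $\chi(t)=(1-|t|/T)_+$. Replace $\varphi$ by $\varphi_0+\varphi_1$, where $\varphi_1=\chi(\bar y_s)(\varphi-\varphi_0)$. The new $\delta^u$ differs from $\chi(u)\delta^u+\{1-\chi(u)\}\delta_*$ by at most $Le^{\bar y_s}\min(1,|\bar y_s|/T)$, whose norm tends to zero as $T\to\infty$. By convexity, the new rule is strict for large $T$. Its MSE tends to that of the old rule by dominated convergence.

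\medskip\noindent
\textbf{(D) Smoothing.} Replace $\varphi_1$ by
$$
\mathcal A\varphi_1(s,t,\bzeta)=\frac1{2\vartheta}\int_{-\vartheta}^{\vartheta}\varphi_1(s,t+t',\bzeta)\,dt'.
$$
The new $\delta^u$ is the average of the old $\delta^{u+t'}$, so the rule remains strict. By Jensen's inequality, its MSE is at most the average over $|t'|\leq\vartheta$ of $(1-f)^2\int\|\delta^{u+t'}-\bar w_r\|^2e^{2u}dG(u)$. The squared norm is bounded, and $e^{2u}dG(u)$ has an integrable density. By continuity of translation in $L^1$, this average tends to the old MSE as $\vartheta\to0$.

\medskip\noindent
\textbf{(E) Approximation.} Define the finite measure $\pi(A)=E[e^{2\bar y_s}1\{(s,\bzeta)\in A\}]$. Choose continuous functions $\tilde\varphi_0$ and $\tilde\varphi_1$ with compact support, close to $\varphi_0$ in $L^2(\pi)$ and to $\varphi_1$ in $L^2(dt\times\pi)$. By the Cauchy--Schwarz inequality,
$$
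\sup_u\|e^{\bar y_s}(\mathcal A\varphi_1-\mathcal A\tilde\varphi_1)(s,\bar y_s+u,\bzeta)\|^2\leq\frac1{2\vartheta}\iint(\varphi_1-\tilde\varphi_1)^2\,dt\,d\pi.
$$
So the use of $\tilde\varphi_0+\mathcal A\tilde\varphi_1$ changes $\delta^u$ by a small amount in $L^2$, uniformly in $u$. The function $\mathcal A\tilde\varphi_1$ is continuous with compact support in $\by_s$, and $\tilde\varphi_0$ extends to such a function on $\RR^n$. A uniform approximation of both gives a rule in the list \eqref{list}. \hfill$\Box$

\subsection*{PROOF OF THEOREM \ref{optimal}}

(i) For fixed parameters, inequalities \eqref{C1}--\eqref{C3} define open sets of data. Hence the events that $k$ is not eligible and that $\cC_m^+$ is nonempty are open, and the infimum in Step 3 is upper semicontinuous in the data. Thus $\hat k$ is measurable. Since $e^{\bar y_s}\leq\bar w_s$, Lemma \ref{guard} applies for $m\geq m_0$. For $m<m_0$, use Theorem \ref{threshold}(i).

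\medskip\noindent
(ii) Let $\hat\tau[\hat\delta]$ be safe, and fix $(\bbeta,F,G)$. Define a rule $\delta$ by integrating $\hat\delta$ over the data of the other areas, with their effects drawn from $G$. Put $\delta=0$ where the integral does not exist; by safety, this has probability zero for each $u_d$. By Jensen's inequality and \eqref{safe}, $\delta$ is harmless at $(\bbeta,F)$. By Jensen's inequality again, $\MSE(\hat\tau[\hat\delta])\geq\MSE(\hat\tau[\delta])\geq M^*$.

\medskip\noindent
(iii) By Hoeffding's inequality, the true triple lies outside $\cC_m^+$ with probability $O(me^{-c\sqrt m})$. Almost surely, it therefore lies in $\cC_m^+$ for all large $m$. Fix such a realization of the other areas, and take $k$ from Lemma \ref{dense}. Write $J_k(\bbeta,F,G)$ for the gain \eqref{gain} of $\delta_k$.

The index $k$ is eligible for all large $m$. Otherwise, along a subsequence there would be pairs $(\bbeta_m,F_m)\in\cC_m$ at which $\delta_k$ is not harmless. By Lemma \ref{consist}, after translation and passage to a further subsequence, they converge to $(\bbeta,F)$. Lemma \ref{semi} then contradicts $\inf_u\Gamma_{\delta_k}(u;\bbeta,F)>0$.

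Next take any triples $(\bbeta_m,F_m,G_m)\in\cC_m^+$. Every subsequence has a further subsequence along which, after translation, they converge to $(\bbeta,F,G)$. Let $0<t<\inf_u\Gamma_{\delta_k}(u;\bbeta,F)$. By Lemma \ref{semi}, for large $m$ in this subsequence,
$$
J_k(\bbeta_m,F_m,G_m)\geq(1-f)^2\int e^{2u}\{\Gamma_{\delta_k}(u;\bbeta,F)-t\}\,dG_m(u).
$$
The integrand is continuous and nonnegative, so the lower limit of the integral is at least its value under $G$. Letting $t\to0$, we conclude that $\liminf_m\inf_{\cC_m^+}J_k\geq J_k(\bbeta,F,G)$.

For large $m$, the definition of $\hat k$ gives
$$
J_{\hat k}(\bbeta,F,G)\geq\inf_{\cC_m^+}J_{\hat k}\geq\inf_{\cC_m^+}J_k.
$$
Hence the conditional MSE of $\hat\tau[\delta_{\hat k}]$, given the other areas, has upper limit at most $M^*+\epsilon$ almost surely. This conditional MSE is at most $\MSE(\hat\tau^{DIR})$ when $(\bbeta,F)\in\cC_m$. It is $O(m^2)$ on the complement, which has probability $O(me^{-c\sqrt m})$. Fatou's lemma yields $\limsup\MSE(\hat\tau[\delta_{\hat k}])\leq M^*+\epsilon$. By convexity, the same bound holds for $\hat\tau^S$. Since $\epsilon$ is arbitrary, parts (i) and (ii) finish the proof. \hfill$\Box$

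\subsection*{PROOF OF THEOREM \ref{normal}}

(i) Given $u$ and the sample data, $\bar w_r$ has mean $\theta=\bar c_r\exp(u+\sigma_e^2/2)$. We may therefore replace $\bar w_r$ by $\theta$ in differences of MSEs. Jensen's inequality gives $E\bar c_r^2\leq N^{-1}\sum_i\exp(2\bx_i'\bbeta)$. Thus, for fixed $u$,
\begin{equation}\label{dirlow}
E(\bar w_s-\theta)^2\geq E\,\var(\bar w_s\mid s)\geq\frac{e^{\sigma_e^2}-1}{n}\,E\theta^2=\{1-e^{-v}(1-a_d^2)\}E\theta^2.
\end{equation}
We have $\delta_a^C=\delta^Pq(\bar r)$, where $q(\bar r)$ is the projection on $[1-a,1+a]$ of
\begin{equation}\label{ratio}
\delta^B/\delta^P=\exp\{-(1-\gamma)(\bar r-\mu)+(\gamma+3)v/2\}.
\end{equation}
The function $q$ is nonincreasing, and $\bar r\sim\cN(u,v)$ is independent of $s$. Since $\delta^P/\theta=\exp(\bar r-u-3v/2)$, exponential tilting gives
\begin{align*}
\frac{E(\delta_a^C-\theta)^2}{E\theta^2}&=1+e^{-v}E\{q(\bar r+2v)^2-2q(\bar r+v)\}\\
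&\leq1-e^{-v}+e^{-v}E\{q(\bar r+2v)-1\}^2\leq1-e^{-v}(1-a^2).
\end{align*}
Together with \eqref{dirlow}, this shows that, for all $u$,
\begin{equation}\label{slack}
\Gamma_{\delta_a^C}\{u;\bbeta,\cN(0,\sigma_e^2)\}\geq e^{\sigma_e^2-v}(a_d^2-a^2)E\bar c_r^2\geq0.
\end{equation}

\noindent
(ii) Now let $u\sim\cN(\mu,\sigma_u^2)$, so that $\bar r\sim\cN(\mu,\sigma_u^2+v)$ and $E(\delta^P)^2=e^{-v}E\theta^2$. Weighting the probability measure by $(\delta^P)^2$ shifts the mean of $\bar r$ by $2(\sigma_u^2+v)$. Since $(1-\gamma)(\sigma_u^2+v)=v$, the ratio \eqref{ratio} then has the law of $Z$. As $\delta^B$ is the conditional mean of $\theta$ given the data,
\begin{align*}
E(\delta_a^C-\theta)^2-E(\delta^B-\theta)^2&=E(\delta_a^C-\delta^B)^2=e^{-v}E(|Z-1|-a)_+^2\,E\theta^2,\\
E(\delta^B-\theta)^2&=E\theta^2-E(\delta^B)^2=(1-e^{\varsigma^2-v})E\theta^2.
\end{align*}
By \eqref{dirlow}, $E(\bar w_s-\theta)^2-E(\delta^B-\theta)^2\geq e^{-v}(a_d^2+e^{\varsigma^2}-1)E\theta^2$. The claim follows on dividing.

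\medskip\noindent
(iii) As $n\to\infty$, we have $na_d^2\to e^{\sigma_e^2}-1-\sigma_e^2$ and $n^2\varsigma^2\to\sigma_e^4/\sigma_u^2$. The normal tail bound gives $P(|Z-1|>a_d)\leq\exp[-n\{I+o(1)\}]$, where
$$
I=\frac{\sigma_u^2(e^{\sigma_e^2}-1-\sigma_e^2)}{2\sigma_e^4}>\frac{\sigma_u^2}4.
$$
For fixed $k>1$, we have $\|Z-1\|_{2k}^2=O(\varsigma^2)$, and the denominator of $L_d$ exceeds $\varsigma^2$. By H\"older's inequality, $L_d(a_d)=O\{P(|Z-1|>a_d)^{1-1/k}\}$. It remains to choose $k$ with $(1-1/k)I>\sigma_u^2/4$. \hfill$\Box$

\subsection*{PROOF OF THEOREM \ref{explicit}}

(i) Write $\delta_{\bomega}=e^{\bar y_s}\varphi_{\bomega}$ for the rule $\delta^C_{\eta a_d}$ at $\bomega$. For each $s$, $\varphi_{\bomega}$ is a bounded monotone function of $\bar y_s$, continuous on $[-\infty,\infty]$. Its value at each point of this extended line is continuous in $\bomega$. Hence $\delta_{\bomega}$ is regular, and $\bomega\mapsto\varphi_{\bomega}$ is continuous in the supremum norm. In particular, $|\hat\delta|\leq C'\bar w_s$ for a constant $C'$ that depends only on the design, $\Omega$ and $\eta$.

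We claim that the following holds for all large $m$ and all data: if $\bomega\in\Omega$ and the associated pair $(\bbeta,\cN(0,\sigma_e^2))$ lies in $\cC_m$, then $\delta_{\bomega}$ is harmless at every pair in $\cC_m$. Suppose not. Along a sequence $m\to\infty$ there are then data sets, points $\bomega_m\in\Omega$ whose associated pairs lie in $\cC_m$, and pairs $(\bbeta_m^*,F_m)\in\cC_m$ at which $\delta_{\bomega_m}$ is not harmless. By compactness, we may assume that $\bomega_m\to\bomega\in\Omega$. By Lemma \ref{consist}, after translation and passage to a subsequence, $(\bbeta_m^*,F_m)$ converges to the pair associated with $\bomega$. Since $\eta<1$, the lower bound in \eqref{slack} is positive. Lemma \ref{semi} now shows that $\delta_{\bomega_m}$ is harmless at $(\bbeta_m^*,F_m)$ for large $m$, a contradiction.

The rule $\bar w_s$ is harmless at every pair. Lemma \ref{guard} therefore applies to $\hat\delta$ for all large $m$.

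\medskip\noindent
(ii) By Hoeffding's inequality, with probability tending to one, all the left-hand sides of \eqref{C1}--\eqref{C2} are below $m^{-1/4}/2$ at the true pair. They are Lipschitz in $(\bbeta,\sigma_e)$, uniformly in $l$, $m$ and the data. So the check is passed with probability tending to one, and $\hat\delta\to\delta_{\bomega}$ in probability. As $|\hat\delta|\leq C'\bar w_s$, the convergence also holds in $L^2$. Finally, $m^{-1}\hat\tau^0\to0$ in $L^2$. \hfill$\Box$

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Battese, G. E., Harter, R. M. and Fuller, W. A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. \emph{J. Amer. Statist. Assoc.} 83, 28--36.

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.} 57, 33--45.

Berg, E. and Chandra, H. (2014). Small area prediction for a unit-level lognormal model. \emph{Comput. Statist. Data Anal.} 78, 159--175.

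Berger, J. (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. \emph{Ann. Statist.} 8, 545--571.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.

DasGupta, A. (1989). A general theorem on decision theory for nonnegative functionals: with applications. \emph{Ann. Statist.} 17, 1360--1374.

Efron, B. and Morris, C. (1971, 1972). Limiting the risk of Bayes and empirical Bayes estimators, Parts I and II. \emph{J. Amer. Statist. Assoc.} 66, 807--815, and 67, 130--139.

Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James--Stein procedures to census data. \emph{J. Amer. Statist. Assoc.} 74, 269--277.

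Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. \emph{Ann. Math. Statist.} 23, 396--407.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2019). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. arXiv:1911.05970.

James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.

Jiang, J., Nguyen, T. and Rao, J. S. (2011). Best predictive small area estimation. \emph{J. Amer. Statist. Assoc.} 106, 732--745.

Joshi, V. M. (1979). Joint admissibility of the sample means as estimators of the means of finite populations. \emph{Ann. Statist.} 7, 995--1002.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20, 69--76.

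Koumpis, N. and Kalogerias, D. (2024). A distributionally robust estimator that dominates the empirical average. arXiv:2402.10418.

Mart\'in, N. and Molina, I. (2014). Best prediction under a nested error model with log transformation. arXiv:1404.5465.

Meeden, G., Ghosh, M. and Vardeman, S. (1985). Some admissible nonparametric and related finite population sampling estimators. \emph{Ann. Statist.} 13, 811--817.

Rao, J. N. K. and Rao, J. S. (2026). Inferential issues in model-based small area estimation: some history and selective recent advances. arXiv:2611.04281.

Searls, D. T. (1964). The utilization of a known coefficient of variation in the estimation procedure. \emph{J. Amer. Statist. Assoc.} 59, 1225--1226.

Stein, C. (1959). The admissibility of Pitman's estimator of a single location parameter. \emph{Ann. Math. Statist.} 30, 970--979.

Zellner, A. (1971). Bayesian and non-Bayesian analysis of the log-normal distribution and log-normal regression. \emph{J. Amer. Statist. Assoc.} 66, 327--330.

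\endgroup
\end{document}
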